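# DS++ Can Mismatch a Shape with Itself: Counterexamples and a Classification of Annealing Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The DS++ algorithm of Dym, Maron and Lipman adds to a quadratic matching energy the smallest Frobenius penalty that makes it convex, and then withdraws the penalty gradually. We ask whether it finds the isometry when a generic shape is matched with a copy of itself under the Gromov–Wasserstein energy.

It need not. We give an explicit metric on 100 points for which the relaxation sends more than 95% of the mass to the wrong half of the shape, and no choice of schedule or descent method repairs the error. The failure persists for random samples from smooth densities, already on the line. In high dimension the output can be almost the worst of all permutations. In contrast, sufficiently loose members of the same family of relaxations are correct after plain rounding.

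We then determine which separable penalties are free of this defect. Annealing recovers every generic shape, at every scale of the penalty, if and only if the inverse of the penalty's derivative is absolutely monotone. This excludes every penalty that gives sparse iterates.

## 1 Introduction

Correspondences between shapes are commonly computed by minimizing a quadratic distortion energy over permutations. Since this is intractable in general, practical algorithms solve a convex relaxation and then round its solution.

DS++ [Dym et al. 2017] does both with a single family of energies,
$$E(X,a)=E(X)-a\|X\|_F^2+an,$$
whose members agree on permutation matrices. It starts from the convex member with the best lower bound, and follows local minimizers as $a$ grows until the energy is concave. Its authors prove that this relaxation is tighter than the spectral and doubly stochastic ones. That theorem concerns the optimal value, whereas applications use the map. The most basic test of the map is the following.

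**Question:** If a generic shape is matched with an exact copy of itself, does DS++ return the isometry? If not, which penalties could replace $\|X\|_F^2$ to guarantee this?

Computational hardness is no obstacle here, since a generic instance is solved by sorting the row sums of the distance matrix. Nevertheless the first answer is negative, for a reason particular to DS++. The tightest convex energy has a flat direction, along which the shape is gradually exchanged with its reflection. The constraints $X\ge0$ can then cut off the correct end of this direction.

We make three contributions:

1. We construct open sets of shapes on which DS++ fails for every schedule and every descent method (Theorems 1 and 2). Asymptotically the failure is as large as possible, whether measured by misplaced points or by energy.
2. We show that recovery is not monotone in tightness: on every generic instance, both looser and tighter relaxations than DS++ succeed (Section 5).
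3. We characterize the separable penalties for which annealing always recovers a generic shape (Theorem 3). Among power penalties the threshold is the entropy.

## 2 Previous work

**Exact recovery.** For the convex energy $\|AX-XB\|_F^2$, the doubly stochastic relaxation is exact on generic isomorphic inputs [Aflalo et al. 2015; Fiori and Sapiro 2015]. The closest result to our question is due to Dym [2018]. He proves that the convex-to-concave projection returns an isomorphism whenever the minimizers of that relaxation are the convex combinations of isomorphisms. DS++ was designed to handle non-convex energies too. We show that exact recovery does not extend to the Gromov–Wasserstein (GW) energy, although the two energies coincide on permutations.

**Known failures.** Lyzinski et al. [2016] show that the doubly stochastic relaxation fails on noisy random graphs. Zaslavskiy et al. [2009] give a toy example with vertex costs on which path following misses the optimum. We know of no earlier failure theorem for DS++ on generic isometric inputs.

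**Regularized GW.** The GW energy is concave for metrics of negative type [Maron and Lipman 2018]. In this setting Houry et al. [2026] show that the limit points of the entropic iteration are critical. Other penalties are considered by Li and Chen [2026] and Shen and Zhu [2026]. Our concern is which critical point a given penalty selects.

**Positivity.** Araya and Tyagi [2023] observe that positive definite similarity matrices round to the identity. Positive definiteness of the entropic kernel is a standard tool [Feydy et al. 2019]. Our positive statements are short applications of these ideas, and the main content of this paper is in the negative ones. The link between entrywise positivity and absolute monotonicity goes back to Schoenberg [1942]. We use a variant of the Horn–Loewner argument for it [Horn 1969; Khare 2022].

## 3 Approach

**Problem statement.** Let $D$ be the distance matrix of an $n$-point metric space. Relabelling the target has no effect on the algorithms considered, so we match the space with itself:
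$$E(X)=\sum_{ijk\ell}(D_{ik}-D_{j\ell})^2X_{ij}X_{k\ell}.$$
Here $X$ ranges over the set DS of doubly stochastic matrices. We regard $X_{ij}/n$ as the mass sent from $i$ to $j$.

The space is *generic* if the row sums of $D$ are distinct. The identity is then its only isometry. It has *negative type* if $v^TDv\le0$ for all $v\perp\mathbf 1$. Euclidean point sets have negative type [Schoenberg 1938].

Let $\bar\lambda_{\min},\bar\lambda_{\max}$ be the extreme eigenvalues of the quadratic form $E$ on matrices with zero row and column sums. For negative type, $\bar\lambda_{\max}\le0$. A *run* of DS++ consists of:

- parameters $\bar\lambda_{\min}=a_0<a_1<\dots<a_N\le0$;
- a minimizer $X_0$ of the convex function $E(\cdot,a_0)$ over DS;
- for each $i\ge1$, a point $X_i$ of the connected component $\Gamma_i$ of $X_{i-1}$ in
$$\{X\in\mathrm{DS}:E(X,a_i)\le E(X_{i-1},a_i)\}.$$

This covers Algorithm 1 of [Dym et al. 2017] with any local solver that moves in non-ascent directions without increasing the energy. Indeed, a quadratic does not exceed its initial value anywhere along such a step.

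**Normalization.** We regard matrices as kernels on a probability space, for now $\{1,\dots,n\}$ with the uniform measure. Norms and inner products without subscripts are those of $L^2$, and kernels act and compose as integral operators. Write $(f\otimes f')(x,y)=f(x)f'(y)$ and $(f\oplus f)(x,y)=f(x)+f(y)$.

Decompose the distance kernel as
$$d=\bar d+b\oplus b-G,$$
where $\bar d$ is constant, $b$ has mean zero, and $G$ has zero row and column means. Negative type means $G\succeq0$. Let $\lambda\ge\lambda_2$ be the two largest eigenvalues of $G$, and let $h$ be a unit eigenfunction for $\lambda$.

We encode $X$ by the kernel $Z_{ij}=nX_{ij}-1$. It belongs to the set $\mathcal C$ of square integrable kernels $Z\ge-1$ with zero row and column means. Every $Z\in\mathcal C$ has operator norm at most 1, because $1+Z$ is doubly stochastic. Expanding the square in $E$ gives
$$E(X,a)=2n^2\big(2\|b\|^2+\|G\|^2+F_\epsilon(Z)\big)+a(n-1),\qquad \epsilon=-\frac{a}{2n^2},\tag{1}$$
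where
$$F_\epsilon(Z)=-2\langle b\otimes b,Z\rangle-\langle Z,GZG\rangle+\epsilon\|Z\|^2 .$$
For negative type, the DS++ relaxation is therefore the case $\epsilon=\lambda^2$.

We call $m(Z)=\langle h,Zh\rangle$ the *orientation* of $Z$. The identity has orientation 1.

### 3.1 Convex relaxation

When $b$ is orthogonal to $h$, the relaxation can often be solved in closed form.

**Lemma 1.** *Suppose $G\succeq0$, $\lambda>\lambda_2$ and $\langle b,h\rangle=0$. Put*
$$Y=\sum_{j\ge0}\lambda^{-2j-2}\,G^jb\otimes G^jb,\qquad \mathcal I=\{m\in\mathbb R:\ 1+Y+m\,h\otimes h\ge0\}.$$
*If $\mathcal I\neq\emptyset$, then the minimizers of $F_{\lambda^2}$ over $\mathcal C$ are exactly the kernels $Y+m\,h\otimes h$ with $m\in\mathcal I$. Such a kernel has orientation $m$.*

Thus a single entry with $Y(x,y)<-1$ and $h(x)h(y)<0$ forces a negative orientation. All lemmas are proved in the appendix.

### 3.2 Projection

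The projection cannot undo such an error if $h$ dominates the shape. We measure the rest of the shape by
$$\tau=\frac{2\|b\|^2+2\lambda\lambda_2+\|G\|^2-\lambda^2}{\lambda^2}.$$

**Lemma 2.** *For any quadratic energy, every run stays in the connected component of $X_0$ in $\{X\in\mathrm{DS}:E(X)\le E(X_0)\}$. For the GW energy of a space of negative type, if $m(Z_0)<-\sqrt\tau$, then*
$$m(Z_i)\le-\sqrt{m(Z_0)^2-\tau}\qquad\text{for all } i.$$

## 4 Mismatched shapes

Consider two points $u,v$ and two groups $A,B$ of 49 points each. Distances between distinct points are as follows.

| | $u$ | $A$ | $v$ | $B$ |
|---|---|---|---|---|
| $u$ | – | 74 | 83 | 107 |
| $A$ | 74 | 49 | 59 | 83 |
| $v$ | 83 | 59 | – | 26 |
| $B$ | 107 | 83 | 26 | 51 |

We call $\{u\}\cup A$ and $\{v\}\cup B$ the two halves.

**Theorem 1.** *This is a metric of negative type, and its isometries preserve each half. In every run, $X_0$ sends more than 95% of the mass to the opposite half, and every $X_i$ sends more than 87%. These bounds persist for all quadratic energies sufficiently close to $E$, and in particular for an open set of generic metrics.*

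*Proof.* The triangle inequalities are immediate, the tightest being $51\le26+26$, $83\le59+26$ and $107\le83+26$. We list functions in the order $(u,A,v,B)$. The row sums are $(8952,6552,4248,6648)$, so isometries preserve the four types. Moreover $\bar d=66$ and $b=b_1+b_2$, where
$$b_1=(23.52,\,-0.48,\,0,\,0),\qquad b_2=(0,\,0,\,-23.52,\,0.48).$$
With $h=(1,1,-1,-1)$, matrix multiplication gives
$$Dh=-1700h,\qquad Db_1=-98b_1+564.48\cdot\mathbf 1,\qquad Db_2=-2b_2+564.48\cdot\mathbf 1 .$$
So $h,b_1,b_2$ are eigenfunctions of $G$ with eigenvalues $\lambda=17$, $\nu_1=0.98$ and $\nu_2=0.02$. Mean-zero functions supported on $A$ or on $B$ give the eigenvalues $0.49$ and $0.51$, each 48 times. Hence $G$ is positive definite on mean-zero functions, and $b\perp h$.

In Lemma 1 we obtain
$$Y=\sum_{i,j=1}^2\frac{b_i\otimes b_j}{289-\nu_i\nu_j}.$$
Thus $-1.915<Y(u,v)=Y(v,u)<-1.914$, and all other entries exceed $-0.04$. It follows that $-0.95\in\mathcal I$ and that every $m\in\mathcal I$ is below $-0.914$. Next,
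$$\tau=\frac{22.5792+33.32+24.9704}{289}<0.28 .$$
Lemma 2 gives $m(Z_i)<-\sqrt{0.914^2-0.28}<-0.745$. The mass sent to the opposite half is $(1-m)/2$, which proves both bounds.

Now perturb the energy. The strict inequality $\bar\lambda_{\max}<0$ persists. By compactness, every minimizer $X_0$ of the perturbed relaxation is close to a minimizer $X_0^*$ of the original one. By the first part of Lemma 2, the perturbed run stays in a connected set on which $E\le E(X_0^*)+o(1)$. The proof of the second part then gives the same bounds up to $o(1)$. ∎

The effect does not disappear with finer sampling, and it can be made total.

**Theorem 2.** *Let $\gamma>0$.*

1. *For every $k\ge1$ there is a smooth, compactly supported probability density on $\mathbb R^k$, vanishing on the slab $|z_1|\le\frac12$, with the following property. Almost surely, for all large $n$, every $X_i$ of every run on $n$ independent samples sends at least $1-\gamma$ of the mass across the slab.*
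2. *For all large $n$ there is a nonempty open set of generic $n$-point configurations in $\mathbb R^n$ on which every $X_i$ of every run satisfies*
$$E(X_i)\ge(1-\gamma)\max_{P\text{ a permutation}}E(P).$$

To prove this we apply Lemma 1 to a weighted model and then approximate the model by point sets. A *model* is a symmetric step kernel $d$ on $[0,1]^2$. The definitions of $b,G,h,\mathcal C,F_\epsilon,m,\tau$ and Lemma 1 apply to models unchanged.

As is customary for metric measure spaces [Sturm 2012], we identify an ordered $n$-point space with a kernel $d_n$ that is constant on the cells of the $n\times n$ grid. The space is *$\eta$-close* to $d$ if $\|d_n-L-d\|\le\eta$ for some constant $L$.

**Lemma 3.** *Let a model satisfy the hypotheses of Lemma 1, with $\emptyset\ne\mathcal I\subset(-\infty,-m_*]$ and $m_*>\sqrt\tau$. For every $\gamma>0$ there are $\eta>0$ and $n_0$ with the following property. Every run on an $\eta$-close space of negative type with $n\ge n_0$ points satisfies*
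$$m(Z_i)\le-\sqrt{m_*^2-\tau}+\gamma\qquad\text{for all }i,$$
*where $m$ is the orientation defined by the model.*

**Lemma 4.** *Let $b,h$ be step functions and $\eta>0$. For all large $n$, there is a nonempty open set of generic $n$-point configurations in $\mathbb R^n$ that are $\eta$-close to $b\oplus b-h\otimes h$.*

The models for Theorem 2 are given in the appendix. The first consists of two clusters on a line and a light, distant outlier.

## 5 Comparison with other relaxations

The failure needs both sources of tightness: the extreme value of $a$ and the constraints $X\ge0$.

**Proposition 1.** *Let the space have negative type, let $a<\bar\lambda_{\min}$, and let $X_a$ minimize $E(\cdot,a)$ over the affine hull of DS. Every permutation nearest to $X_a$ in Frobenius norm preserves the row sums of $D$, and so is the identity if the space is generic. For all sufficiently negative $a$, we have $X_a\in\mathrm{DS}$.*

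*Proof.* Here $\epsilon>\lambda^2$, and the stationarity equation $\epsilon Z-GZG=b\otimes b$ has the solution $Z=\sum_{j\ge0}\epsilon^{-j-1}G^jb\otimes G^jb$. For a permutation $\pi$,
$$\sum_i(Z_{ii}-Z_{i\pi(i)})=\frac12\sum_{j\ge0}\epsilon^{-j-1}\sum_i\big(G^jb(i)-G^jb(\pi(i))\big)^2 .$$
Nearest permutations minimize the left side, so they make it zero and preserve $b$. Finally, $Z\to0$ as $\epsilon\to\infty$. ∎

In the example of Theorem 1, $X_a$ is already doubly stochastic at $a=2\bar\lambda_{\min}$, since $23.52^2<578-0.98^2$. Doubling the penalty and rounding directly therefore gives an exact isometry.

The tighter semidefinite relaxation of Kezurer et al. [2015] also succeeds on generic spaces. Its lifted variables $Y_{ijk\ell}$ are nonnegative, so its optimal value is 0. By Lemma 2 of [Dym et al. 2017], the matrix $(Y_{ijk\ell}/X_{ij})_{k\ell}$ is doubly stochastic whenever $X_{ij}>0$. At an optimum it is supported where $D_{ik}=D_{j\ell}$. Hence rows $i$ and $j$ of $D$ have equal sums, and $X=I$.

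## 6 Generalizations

**Noise and other energies.** Since Theorem 1 is stable under perturbation of the energy, it allows small noise in either shape and a small linear term. It also covers the distortion $-\exp(-(D_{ik}-D_{j\ell})^2/\sigma^2)$ for large $\sigma$, which tends to the GW distortion after an affine rescaling.

**Other penalties.** Let $\psi$ be continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $\psi''>0$. For any scale $c>0$, the penalty
$$\Psi(X)=\sum_{ij}\psi(cX_{ij})$$
is strictly convex and constant on permutations, so it can replace $\|X\|_F^2$. The scale reflects a choice of units, such as the entries $X_{ij}$, the densities $nX_{ij}$ or the masses $X_{ij}/n$.

To compare penalties we fix the standard solver, which linearizes $E$ and keeps the penalty:
$$X_0=\tfrac1n\mathbf 1\mathbf 1^T,\qquad X_{k+1}=\operatorname*{argmin}_{X\in\mathrm{DS}}\big\{-\langle DX_kD,X\rangle_F+T_k\Psi(X)\big\}.\tag{2}$$
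A *schedule* is a nonincreasing sequence of positive temperatures $T_k\to0$. For $\Psi=\|X\|_F^2$ and negative type, (2) is a descent step for $E(\cdot,-4T_k)$. For the entropy it is graduated assignment [Gold and Rangarajan 1996], or annealed entropic GW [Peyré et al. 2016].

The derivative $\psi'$ maps $(0,\infty)$ onto an interval $(t_-,t_+)$. Let $g$ be its inverse, extended by zero to $(-\infty,t_-]$ if $t_-$ is finite. We call $g$ *absolutely monotone* if it is smooth on $(-\infty,t_+)$ and all its derivatives there are nonnegative.

**Theorem 3.**

1. *If $g$ is absolutely monotone, then $X_k\to I$ for every generic space, every scale and every schedule.*
2. *Otherwise there are a nonempty open set of generic Euclidean configurations, a scale, two nondegenerate intervals of temperatures and an integer $N$ with the following property. For every schedule with at least $N$ terms in each interval, the identity is not a limit point of $(X_k)$.*

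Part 2 applies to every geometric schedule that starts hot enough and cools slowly enough. The theorem has the following consequences.

- **Power penalties.** Let $\psi(x)=x^q/(q-1)$ for $q>0$, with $x\log x$ at $q=1$. The scale is then absorbed by the temperature, and recovery is guaranteed exactly when $q\le1$.
- **Sparse penalties.** If (2) can produce a zero entry, then $t_-$ is finite. Every such penalty fails, since an absolutely monotone function is analytic.
- **Smoothed penalties.** Positivity of the iterates is not enough. The softplus $g(t)=\log(1+e^t)$ fails, since $g'''(t)<0$ for $t>0$.

The proof of part 2 starts from a finite witness.

**Lemma 5.** *If $g$ is not absolutely monotone, there are $t\in(t_-,t_+)$ and $\beta,\xi\in\mathbb R^\ell$ with $t+\beta_i^2<t_+$ for all $i$ and*
$$\sum_{ij}\xi_i\xi_j\,g(t+\beta_i\beta_j)<0 .$$

We attach the witness, with very small mass, to two symmetric clusters. At the temperature where the clusters choose between the identity and the swap, it tips them towards the swap.

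## 7 Conclusions

The tightest convexification in the DS++ family can prefer a wrong map on a generic, noiseless instance, and the projection is then confined to the wrong basin. Among separable penalties, absolute monotonicity of $g$ is exactly what guarantees recovery by (2).

There are three limitations. Our open sets are neighbourhoods of shapes with $b\perp h$, and we make no claim about how often such failures occur on scanned data. Theorems 1 and 2 concern the algorithm with its relaxation solved exactly, whereas the published implementation adds an entropic term and a final rounding. Finally, the counterexample in Theorem 3 chooses the scale $c$. This is immaterial for power penalties, but for general $\psi$ we have not classified the penalties that succeed at one prescribed scale.

## A Proofs

### Proof of Lemma 1

Since $\|G^jb\|\le\lambda_2^j\|b\|$, the series converges. It satisfies $Yh=0$ and $\lambda^2Y-GYG=b\otimes b$. Put $Q(U)=\lambda^2\|U\|^2-\langle U,GUG\rangle$. Then
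$$F_{\lambda^2}(Z)=Q(Z-Y)-Q(Y).$$
In the basis of products of eigenfunctions of $G$, the form $Q$ is diagonal with coefficients $\lambda^2-\lambda_i\lambda_j$. So $Q\ge0$, with equality exactly on the multiples of $h\otimes h$. The kernel $Y+m\,h\otimes h$ has zero row and column means, and lies in $\mathcal C$ exactly when $m\in\mathcal I$. ∎

### Proof of Lemma 2

For $X\in\mathrm{DS}$, the function $\Delta_X(a)=E(X,a)-E(X_0,a)$ is affine, and $\Delta_X(a_0)\ge0$. We claim that $\Delta_X(a)\le0$ whenever $X\in\Gamma_i$ and $a\ge a_i$. By induction, starting from $\Delta_{X_0}=0$, we have
$$\Delta_X(a_i)\le\Delta_{X_{i-1}}(a_i)\le0 .$$
Since $a_i>a_0$, the function $\Delta_X$ is nonincreasing, and the claim follows. Taking $a=0$ gives $E\le E(X_0)$ on the connected set $\bigcup_i\Gamma_i$.

For the second part write $G=\lambda\,h\otimes h+G'$. Every $Z\in\mathcal C$ is a contraction, so
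$$\begin{aligned}\langle Z,GZG\rangle&=\lambda^2m^2+\lambda\langle Zh,G'Zh\rangle+\lambda\langle Z^*h,G'Z^*h\rangle+\langle G'Z,ZG'\rangle\\&\le\lambda^2m^2+2\lambda\lambda_2+\|G'\|^2 .\end{aligned}$$
Also $\langle b\otimes b,Z\rangle\le\|b\|^2$. Hence $F_0(Z)\ge-\lambda^2(m(Z)^2+\tau)$.

On the other hand, $F_{\lambda^2}(Z_0)\le F_{\lambda^2}(0)=0$, which gives
$$F_0(Z_0)\le-\lambda^2\|Z_0\|^2\le-\lambda^2m(Z_0)^2 .$$
So $E(X)\le E(X_0)$ implies $m(Z)^2\ge m(Z_0)^2-\tau>0$. By connectedness, $m$ cannot change sign. ∎

### Proof of Lemma 3

Consider a sequence of spaces and runs with $n\to\infty$ and $\eta\to0$. Then $b_n\to b$ and $G_n\to G$ in $L^2$. Consequently the top eigenvalue, its eigenfunction (up to sign) and $\tau$ all converge. For $Z,Z'\in\mathcal C$,
$$\begin{aligned}|\langle Z,b_n\otimes b_n-b\otimes b\rangle|&\le\|b_n-b\|(\|b_n\|+\|b\|),\\ |\langle Z,G_nZ'G_n-GZ'G\rangle|&\le\|G_n-G\|(\|G_n\|+\|G\|).\end{aligned}\tag{3}$$

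Let $Z^{(n)}$ be the relaxed solutions. Comparison with $Z=0$ shows that they are bounded in $L^2$. Let $Z^\star$ minimize $F_{\lambda^2}$ for the model, and let $\Pi_n$ denote averaging over grid cells. Then $\Pi_nZ^\star$ is feasible for the $n$-point problem and tends to $Z^\star$. By (3), $Z^{(n)}$ is therefore a minimizing sequence for $F_{\lambda^2}$ on $\mathcal C$.

This functional is convex and continuous, and $\mathcal C$ is closed and convex. So every weak limit point of $Z^{(n)}$ is a minimizer. Since $m$ is weakly continuous, Lemma 1 gives $\limsup m(Z^{(n)})\le-m_*$. Now apply Lemma 2 to the $n$-point spaces, whose orientations converge to $m$ uniformly on $\mathcal C$. ∎

### Proof of Lemma 4

Put $L=n^{1/4}$, $b_i=b(i/n)$ and $h_i=h(i/n)$. For large $n$ and orthonormal vectors $e_0,\dots,e_n$, define
$$z_i=\sqrt L\,h_i\,e_0+\sqrt{L^2/2+2Lb_i-Lh_i^2}\;e_i .$$
These $n$ points embed isometrically in $\mathbb R^n$. For $i\ne j$,
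$$|z_i-z_j|=\sqrt{L^2+2L(b_i+b_j-h_ih_j)}=L+b_i+b_j-h_ih_j+O(1/L).$$
The diagonal cells contribute $O(L/\sqrt n)$ to the $L^2$ error. The cells meeting a jump of $b$ or $h$ contribute $O(1/\sqrt n)$. So the error tends to zero, and for large $n$ it remains below $\eta$ under small perturbations.

Generic configurations are open and dense: for $n\ge3$, the difference of two row sums is a nonconstant analytic function of the position of any third point. ∎

### Proof of Theorem 2, part 1

Fix $\theta\in(1,2)$ and let $s\to0$. For $p\in[\frac13,\frac23]$, place four atoms on the line as follows.

| atom | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| position $x_i$ | $-4\theta/s$ | $-1$ | $1$ | $1+s$ |
| mass | $s^5$ | $p-s^5$ | $(1-p)/2$ | $(1-p)/2$ |

Represent them by consecutive subintervals of $[0,1]$, and let $d$ be their distance kernel. Let $\sigma$ be the sign of the position $x$. Then $\|x-\sigma\|=O(s)$, so $d$ is within $O(s)$ of $1-\sigma\otimes\sigma$ in $L^2$.

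*Making $b$ orthogonal to $h$.* Put $\tilde\sigma=\sigma-(1-2p)$. The kernel $1-\sigma\otimes\sigma$ has $b=(2p-1)\tilde\sigma$ and $G=\tilde\sigma\otimes\tilde\sigma$. So for small $s$ the top eigenvalue for $d$ is simple. Choosing the sign of $h$ so that $\langle h,\tilde\sigma\rangle>0$, we get
$$\langle b,h\rangle=(2p-1)\|\tilde\sigma\|+O(s).$$
The left side is continuous in $p$, so it vanishes at some $p=\frac12+O(s)$. Fix this $p$. Then $\|b\|$, $|\lambda-1|$, $\lambda_2$, $\tau$ and $\|h-\sigma\|$ are all $O(s)$.

*Values on the atoms.* Direct computation gives $b_0=4\theta/s+O(1)$ and $b_3-b_2=sp$. We also have $\langle b,1\rangle=0$ and $\langle b,\sigma\rangle=\langle b,\sigma-h\rangle=O(s^2)$. So the integral of $b$ over each side of the origin is $O(s^2)$. Hence
$$b_1=O(s^2),\qquad b_2=-\frac s4+O(s^2),\qquad b_3=\frac s4+O(s^2).$$
Since $|x_i|\ge1$, the row $d(x_i,\cdot)$ is within $O(s)$ of $|x_i|-\sigma_i\sigma$ in $L^2$. So $G(x_i,\cdot)$ is within $O(s)$ of $\sigma_i\sigma$. It follows that $h_i=\sigma_i+O(s)$, and that $|(G^jb)_i|\le O(s)\lambda_2^{j-1}$ for $j\ge1$. Thus $Y=\lambda^{-2}b\otimes b+O(s^2)$ entrywise.

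*The feasible segment.* For $|m|\le1$, the kernel $1+Y+m\,h\otimes h$ is, up to $O(s)$,
$$\begin{pmatrix}*&1+m&1-m-\theta&1-m+\theta\\1+m&1+m&1-m&1-m\\1-m-\theta&1-m&1+m&1+m\\1-m+\theta&1-m&1+m&1+m\end{pmatrix},$$
where the entry $*$ tends to $+\infty$. So for small $s$ we have $-\theta/2\in\mathcal I$ and $\max\mathcal I\le1-\theta+O(s)$. The mass sent across the origin is $(1-m)/2+O(s)$. Choosing $\theta$ near 2 and then $s$ small, we make the bound of Lemma 3 as close to $-1$ as we wish.

*Sampling.* Take the line as the first axis of $\mathbb R^k$. Replace each atom by a smooth bump of the same mass and of radius less than $\min(\eta/3,1/2)$, with $\eta$ from Lemma 3. Order the samples by bump. By the law of large numbers, almost surely the sample is $\eta$-close to $d$ for all large $n$, and its sign function tends to $\sigma$ in $L^2$. Lemma 3 completes the proof. ∎

### Proof of Theorem 2, part 2

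Fix $\delta\in(0,1)$. Split $[0,1]$ into intervals $S,S'$ of lengths $\delta/(1+\delta)$ and $1/(1+\delta)$. Choose subintervals $U\subset S$ and $U'\subset S'$ of length $\kappa$. With $\beta^2=1+\delta/2$, put
$$h=\begin{cases}\delta^{-1/2}&\text{on }S,\\-\delta^{1/2}&\text{on }S',\end{cases}\qquad b=\begin{cases}\beta(1_U-\kappa/|S|)&\text{on }S,\\-\beta(1_{U'}-\kappa/|S'|)&\text{on }S'.\end{cases}$$
The functions $1,h,b$ are orthogonal and $\|h\|=1$. The model $b\oplus b-h\otimes h$ therefore has $\lambda=1$, $\lambda_2=0$, $Y=b\otimes b$ and $\tau=2\|b\|^2$.

Let $\kappa\to0$. On $S\times S$ and $S'\times S'$ we have $Y\ge-o(1)$, while $h\otimes h$ equals $1/\delta$ and $\delta$ respectively. On $S\times S'$ we have $h\otimes h=-1$. There $Y=-1-\delta/2+o(1)$ on $U\times U'$, and $Y=o(1)$ elsewhere. So for small $\kappa$,
$$-3\delta/4\in\mathcal I\subset(-\infty,-\delta/3],\qquad \tau<\delta^2/9 .$$
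By Lemmas 3 and 4, for large $n$ all runs on an open set of configurations have $m<0$.

The mean of $1+Z$ over $S\times S$ is $1+m(Z)/\delta$, so every $Z\in\mathcal C$ has $m\ge-\delta$. By (1) and (3), uniformly over DS as the configurations approach the model,
$$\frac{E(X)}{2n^2}=1-m^2+2\|b\|^2-2\langle b,Zb\rangle+o(1).$$
This is at least $1-\delta^2-o(1)$ along a run, and at most $1+4\|b\|^2+o(1)$ everywhere. Choose $\delta$ small, and then $\kappa$ small. ∎

### Proof of Lemma 5

Here and below we use three theorems of Bernstein [Widder 1941, Chapter IV].

- A continuous function on an open interval whose forward differences of all orders are nonnegative is absolutely monotone there.
- An absolutely monotone function on $(t_-,t_+)$ equals its Taylor series at $t$ on $[t,t_+)$.
- An absolutely monotone function on $(-\infty,t_+)$ has the form $\int_{[0,\infty)}e^{st}\,d\nu(s)$ with $\nu\ge0$.

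Suppose no witness exists, so that all admissible matrices $[g(t+\beta_i\beta_j)]$ are positive semidefinite. Let $g_\delta$ be the convolution of $g$ with a nonnegative mollifier supported in $(-\delta,\delta)$. For $t_-+\delta<t<t_+-\delta$, the kernel $g_\delta(t+xy)$ is smooth and positive semidefinite near the origin. Hence
$$0\le\partial_x^k\partial_y^k\,g_\delta(t+xy)\big|_{x=y=0}=k!\,g_\delta^{(k)}(t).$$
Letting $\delta\to0$, we see that all forward differences of $g$ in $(t_-,t_+)$ are nonnegative. So $g$ is absolutely monotone on that interval. It remains to show that $t_-=-\infty$.

Otherwise choose $t$ and $R>0$ with $t-R^2<t_-<t<t+R^2<t_+$. Write $g(t+xy)=\langle v_x,v_y\rangle$ for $x,y\in[-R,R]$, with vectors $v_x$ in a Hilbert space. For $x,y\ge0$ this equals $\sum_kc_k(xy)^k$ with $c_k\ge0$. So $v_y\mapsto(\sqrt{c_k}\,y^k)_k$ extends to an isometry from the closed span of $\{v_y:y\ge0\}$ into $\ell^2$. Projecting $v_{-R}$ onto this span gives $\alpha\in\ell^2$ with
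$$g(t-Ry)=\langle v_{-R},v_y\rangle=\sum_k\alpha_k\sqrt{c_k}\,y^k,\qquad 0\le y\le R .$$
The right side is analytic on $[0,R)$. The left side vanishes for all $y$ near $R$ but not at $y=0$, a contradiction. ∎

### Proof of Theorem 3, part 1

Write $g(t)=\int_{[0,\infty)} e^{st}\,d\nu(s)$. In particular $t_-=-\infty$, so the minimizer in (2) has positive entries.

Suppose $X_k\succeq0$, and let $K=DX_kD\succeq0$. The minimizer is unique, hence symmetric. Its optimality conditions read
$$c\,(X_{k+1})_{ij}=g\Big(\frac{K_{ij}}{cT_k}+f_i+f_j\Big)=\int e^{sf_i}\,e^{sK_{ij}/(cT_k)}\,e^{sf_j}\,d\nu(s)$$
for some vector $f$. By the Schur product theorem, $X_{k+1}\succeq0$. By induction and double stochasticity, $\frac1n\mathbf 1\mathbf 1^T\preceq X_k\preceq I$ for all $k$.

With $r=D\mathbf 1$ this gives $K\succeq rr^T/n$. Comparing $X_{k+1}$ with $I$ in (2), we obtain
$$\frac1{2n}\sum_{ij}(X_{k+1})_{ij}(r_i-r_j)^2\le\langle K,I-X_{k+1}\rangle_F\le T_k\big(\Psi(I)-\min_{\mathrm{DS}}\Psi\big)\to0 .$$
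The $r_i$ are distinct, so $X_k\to I$. ∎

### Proof of Theorem 3, part 2

*Normalization.* Take $t,\beta,\xi$ from Lemma 5. After shrinking $\beta$ slightly, we may assume that no $t+\beta_i\beta_j$ equals $t_-$. On an $n$-point space use the scale $c=n\,g(t)$, and put $\epsilon_k=g(t)T_k$.

Replace $\psi(x)$ by $\psi(g(t)x)/g(t)-tx$. This replaces $g(s)$ by $g(t+s)/g(t)$, so from now on
$$g(0)=1,\qquad \sum_{ij}\xi_i\xi_j\,g(\beta_i\beta_j)<0 .$$
A step of (2) from $Z'$ at temperature $\epsilon$ now minimizes
$$-\langle b_n\otimes b_n+G_nZ'G_n,Z\rangle+\epsilon\iint\psi(1+Z)\tag{4}$$
over the kernels in $\mathcal C$ that are constant on grid cells.

*The models.* For small $\kappa\ge0$, divide $[0,1]$ into two large intervals, labelled $\pm$, of length $(1-\ell\kappa)/2$, and $\ell$ intervals of length $\kappa$ between them. We call these intervals atoms. On the large atoms put $b=0$ and $h=\pm\alpha$, where $\alpha^4g'(0)=1$. On the $i$-th small atom put $b=\beta_i$ and $h=\xi_i$.

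Model $\kappa$ is $b^\circ\oplus b^\circ-h^\circ\otimes h^\circ$, where $\circ$ denotes subtraction of the mean. This subtraction does not affect pairings with $Z\in\mathcal C$. In this proof we write $m(Z)=\langle h,Zh\rangle$ without normalizing $h$. In the model, a step from a kernel of orientation $m$ minimizes
$$H_{\epsilon,m}(Z)=-\langle b\otimes b+m\,h\otimes h,Z\rangle+\epsilon\iint\psi(1+Z).$$
For $\epsilon>0$ the minimizer is unique, and by Jensen's inequality it is constant on products of atoms. Denote its orientation by $M_\kappa(\epsilon,m)$. This is continuous in $(\epsilon,m)$. It is nondecreasing in $m$, as one sees by adding the optimality inequalities for two values of $m$.

For $\kappa=0$ we have $M_0(\epsilon,m)=\chi(m/\epsilon)$, where
$$\chi(y)=\alpha^2\operatorname*{argmin}_{|z|\le1}\Big\{-\alpha^2yz+\tfrac12\psi(1+z)+\tfrac12\psi(1-z)\Big\}.$$
Note that $\chi(0)=0$, $\chi'(0)=\alpha^4g'(0)=1$ and $\chi\ge-\alpha^2$.

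*The bias.* Let $\mu_y$ be the length of atom $y$. Consider the equations
$$\sum_y\mu_y\rho_{xy}=1\quad\text{for all atoms }x,\qquad \rho_{xy}=g\Big(\frac{b_xb_y+m\,h_xh_y}{\epsilon}+f_x+f_y\Big).$$
Any solution $f$ gives the minimizer $Z=\rho-1$, because $g(s)$ minimizes $\psi(x)-sx$ over $x\ge0$.

At $(\kappa,\epsilon,m)=(0,1,0)$, the vector $f=0$ is a solution, and the equations are $C^1$ nearby. Their derivative in $f$ is
$$\dot f\mapsto g'(0)\big(\dot f_x+\tfrac12(\dot f_++\dot f_-)\big)_x,$$
which is invertible. By the implicit function theorem, $\rho$ and $M$ are $C^1$ in $(\kappa,\epsilon,m)$ near this point.

When $m=0$, uniqueness shows that $\rho$ is unchanged by swapping the two large atoms in either variable. Their contributions to the orientation therefore cancel. So for small $\kappa>0$ and $\epsilon$ near 1,
$$M_\kappa(\epsilon,0)=\kappa^2\sum_{ij}\xi_i\xi_j(\rho_{ij}-1)\le\kappa^2\sum_{ij}\xi_i\xi_j\rho_{ij}<0.\tag{5}$$

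Choose $w\in(0,\frac14)$ so that (5) and the $C^1$ dependence hold for $|\epsilon-1|\le2w$ and all small $\kappa,|m|$. Put
$$J_+=[1+w,1+2w],\qquad J_-=[1-2w,1-w].$$
Since $\partial_mM_0(\epsilon,0)=1/\epsilon$, there is $m_*>0$ such that, for all small $\kappa\ge0$, we have $\partial_mM_\kappa<1$ on $J_+\times[0,m_*]$ and $\partial_mM_\kappa>1$ on $J_-\times[-m_*,0]$. Integrating from $m=0$ gives, for small $\kappa>0$,
$$M_\kappa(\epsilon,m)<m\quad\text{on}\quad\big(J_+\times[0,m_*]\big)\cup\big(J_-\times[-m_*,0]\big).\tag{6}$$
For $\kappa=0$ it gives
$$\chi\Big(\frac{m_*}{1+w}\Big)<m_*,\qquad\chi\Big(\frac{-m_*}{1-w}\Big)<-m_* .\tag{7}$$

*Passing to point sets.* Fix $\kappa\ge0$, and take spaces converging to model $\kappa$ with $n\to\infty$. Consider steps (4) at temperatures $\epsilon_n\to\epsilon\in[0,\infty]$, from kernels whose orientations tend to $m$. Let $Z_n$ be the results, and let $\bar Z_n$ be their averages over products of atoms. For any $Z\in\mathcal C$ that is constant on products of atoms,
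$$H_{\epsilon_n,m}(\bar Z_n)\le H_{\epsilon_n,m}(Z_n)\le H_{\epsilon_n,m}(\Pi_nZ)+o(1)\le H_{\epsilon_n,m}(Z)+o(1).$$
The first inequality is Jensen's. The second follows from (3) and the optimality of $Z_n$. The third uses Jensen's inequality and $\Pi_nZ\to Z$.

Divide by $1+\epsilon_n$ and pass to the limit. Every limit point of $\bar Z_n$ minimizes $H_{\epsilon,m}$, or equals zero if $\epsilon=\infty$. Since $m(Z_n)=m(\bar Z_n)$, we conclude that
$$m(Z_n)\to\begin{cases}M_\kappa(\epsilon,m)&\text{if }0<\epsilon<\infty,\\0&\text{if }\epsilon=\infty,\\-\alpha^2&\text{if }\epsilon=0,\ \kappa=0,\ m<0.\end{cases}\tag{8}$$

Apply this first to model 0, with orientation $m^0$. By (7), monotonicity of $\chi$ and compactness, there is $\eta_0>0$ such that on all large spaces close enough to model 0:

- a step with $\epsilon\ge1+w$ takes $m^0\le m_*+\eta_0$ to $m^0\le m_*-\eta_0$;
- a step with $\epsilon\le1-w$ takes $m^0\le-m_*+\eta_0$ to $m^0\le-m_*-\eta_0$.

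As $\kappa\to0$, the functions $b,h$ tend in $L^2$ to those of model 0. Fix $\kappa>0$ so small that (5) and (6) hold, that model $\kappa$ lies inside this neighbourhood of model 0, and that $|m-m^0|\le\eta_0$ on $\mathcal C$.

Now apply (8) to model $\kappa$, using (5), (6), monotonicity and compactness. There is $\eta_1>0$ such that on all large spaces close enough to model $\kappa$:

1. steps with $\epsilon\ge1+w$ preserve $m\le m_*$;
2. steps with $\epsilon\le1-w$ preserve $m\le-m_*$;
3. steps with $|\epsilon-1|\le2w$ preserve $m\le0$;
4. steps with $(\epsilon,m)$ in the set (6) decrease $m$ by at least $\eta_1$.

By Lemma 4, for some $n$ these spaces include a nonempty open set of generic Euclidean configurations.

*Conclusion.* Let $N=\lceil m_*/\eta_1\rceil$, and suppose that $(\epsilon_k)$ has at least $N$ terms in each of $J_+$ and $J_-$. Initially $m=0$. By property 1, $m\le m_*$ when the schedule enters $J_+$. By properties 3 and 4, $m\le0$ after $N$ steps there, and this persists until the schedule enters $J_-$. By properties 2 and 4, $m\le-m_*$ after $N$ steps in $J_-$ and at all later steps. The identity has orientation $\|\Pi_nh^\circ\|^2\ge0$, so it is not a limit point. ∎
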